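\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\B}{\mathbb B}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\rs}{\rightsquigarrow}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\h}{\hfill$\square$\medskip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Li}{Liminf}
\DeclareMathOperator{\Ls}{Limsup}
\DeclareMathOperator{\Lim}{Lim}
\setlist[enumerate,1]{itemsep=0ex,label={\rm(\alph*)},leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
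\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Semigroups of Convex Set-Valued Mappings and Their Generators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We prove a theorem of Hille--Yosida type for set-valued mappings with convex graphs. In finite dimensions, every one-parameter semigroup of such mappings that is continuous at time zero has a generator. For small times the semigroup is, up to closure, the reachable mapping of the corresponding convex differential inclusion. No closedness, boundedness, growth, or differentiability is assumed, and state constraints and jumps are allowed. We also characterize the generators. As consequences, we obtain a continuous-time chain rule for the Fenchel conjugate and a converse to Rockafellar's construction of semigroups from problems of Lagrange: semigroups of convex bifunctions that are closed for small times and tend to the identity correspond bijectively to finite concave-convex Hamiltonians. Generation persists in separable reflexive spaces under two qualification conditions, and it can fail in Hilbert space when the second is dropped.}

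\section{Introduction}

A set-valued mapping with convex graph resembles a linear operator in many ways. R.~T.~Rockafellar \cite{r,r74} built a ``convex algebra'' on this analogy, with sums, products, and adjoints of convex processes and bifunctions. More recently, N.~M.~Nam, G.~Sandine, N.~N.~Thieu, and N.~D.~Yen \cite{nsty} defined the Fenchel conjugate $F^*$ of a set-valued mapping as the support function of its graph. For convex mappings in finite dimensions they proved the chain rule
\begin{equation}\label{chain}
(G\circ F)^*(u,w)=\inf_v\big\{F^*(u,v)+G^*(-v,w)\big\}
\end{equation}
under the condition $\ri(\rge F)\cap\ri(\dom G)\ne\emptyset$.

This calculus deals with finite products. In linear algebra the next step is the exponential: every continuous semigroup of matrices has the form $e^{tA}$. One half of the convex counterpart is classical. The reachable mappings of an inclusion $\dot x\in A(x)$ with convex graph are convex and satisfy $F_{s+t}=F_t\circ F_s$. Likewise, convex problems of Lagrange generate semigroups of convex bifunctions, which were studied by Rockafellar \cite{r75}; see also \cite{rw,yak}. The other half is the question whether every continuous convex semigroup arises in this way, and which mappings are generators. Without convexity there need not be any differentiable trajectory, as the flow $(x,y)\mapsto(x+t,\,y+g(x+t)-g(x))$ shows for a continuous nowhere differentiable $g$. With convexity, the difficulty is that the values may be unbounded or empty, trajectories may jump, and the intermediate points of a long product may escape to infinity.

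The related results known to us start from a given generator or impose more structure. Set-valued dynamical systems were axiomatized by E.~Roxin \cite{rox}, and P.~R.~Wolenski \cite{wol} related a Lipschitzian compact-valued right-hand side to its semigroup of reachable sets. A.~Smajdor \cite{sma} studied differentiable semigroups of compact-valued, additive, positively homogeneous mappings on cones. Generators of semigroups of single-valued convex operators on lattices are treated in \cite{bdkn,dkn}. We have not found a generation theorem for general convex graphs in the literature.

Here we answer the question in $\R^n$. The only hypothesis is that $(x,x)$ is a limit of points of $\gph F_t$ as $t\downarrow0$ for every state $x$, and this hypothesis is also necessary. We show that the quotients $(F_h-I)/h$ then converge graphically to a mapping $A$ which generates the semigroup (Theorem~\ref{main}). The generators are exactly the closed convex mappings that are tangent to the affine hull of their domain and are constant along the lines contained in their values (Theorem~\ref{converse}). From this we derive a continuous version of \eqref{chain} and the converse of Rockafellar's construction.

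The proofs adapt three devices of linear semigroup theory \cite{hp}: averaging in time, the resolvent average, and telescoping estimates. Convexity makes them available because an average of shifted trajectories is again a trajectory. The compactness that is missing in $\R^n$ is recovered by factoring out the directions of instantaneous reversible motion. Our term ``saturated'' is borrowed from a related enlargement technique of geometric control \cite{jk}.

Section~2 collects the tools from convex analysis. Section~3 introduces convex semigroups and establishes the basic estimates. Sections~4 and~5 contain the generation theorems in finite and infinite dimensions. The applications are derived in Section~6, and Section~7 lists some remaining questions.

\section{Basic Definitions and Preliminaries}

Throughout, $X$ is a separable reflexive real Banach space, $\B(x,r)$ is a closed ball, and $d(x;\Omega)$ is the distance from $x$ to $\Omega$, with $d(x;\emptyset)=\infty$. A mapping $F\colon X\tto X$ is {\em convex}, {\em closed}, or {\em proper} if its graph is convex, closed, or nonempty, respectively. We write $(G\circ F)(x)=\bigcup_{y\in F(x)}G(y)$. The indicator and support functions of $\Omega$ are $\delta_\Omega$ and $\sigma_\Omega$. As in \cite{nsty}, the {\em Fenchel conjugate} of $F$ is $F^*=\sigma_{\gph F}$.

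Limits of families of sets are always taken as the parameter decreases to zero:
\[
\Li\Omega_t=\big\{z\mid \lim_{t\downarrow0} d(z;\Omega_t)=0\big\},\qquad
\Ls\Omega_t=\big\{z\mid \liminf_{t\downarrow0} d(z;\Omega_t)=0\big\}.
\]
Both sets are closed, and we write $\Lim\Omega_t$ when they agree. If the sets $\Omega_t$ are convex, then $\Li\Omega_t$ is convex and
\begin{equation}\label{mix}
(1-\lambda)\Ls\Omega_t+\lambda\Li\Omega_t\subset\Ls\Omega_t,\qquad 0\le\lambda\le1.
\end{equation}

\begin{lemma}\label{limit}
Let $U\subset X$ be open and convex, and let $\Omega_t\subset(\cl U)\times X$ be convex. If $(U\times X)\cap\Ls\Omega_t$ is a nonempty subset of $\Li\Omega_t$, then $\Lim\Omega_t$ exists.
\end{lemma}
\pf Fix $z_0$ in this subset and let $z\in\Ls\Omega_t$. By \eqref{mix}, the point $(1-\lambda)z+\lambda z_0$ belongs to the subset for $0<\lambda\le1$. Letting $\lambda\downarrow0$ gives $z\in\Li\Omega_t$. \h

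For a convex mapping $F\colon\R^n\tto\R^n$, define $F^\circ$ by $\gph F^\circ=\ri(\gph F)$. We call $F$ {\em relatively open} if $F=F^\circ$. By \cite[Theorem~6.6]{r}, $\dom F^\circ=\ri(\dom F)$ and $\rge F^\circ=\ri(\rge F)$. Thus the qualification condition for \eqref{chain} says that $G^\circ\circ F^\circ$ is proper.

\begin{lemma}\label{ri}
Let $F,G\colon\R^n\tto\R^n$ be convex.
\begin{enumerate}
\item If $G^\circ\circ F^\circ$ is proper, then it equals $(G\circ F)^\circ$.
\item If $\dom F^\circ$ is open, then through each point of $\gph F^\circ$ passes a $C^\infty$ selection of $F^\circ$ defined on $\dom F^\circ$.
\end{enumerate}
\end{lemma}
\pf (a) The graph of $G\circ F$ is a linear image of $(\gph F\times\R^n)\cap(\R^n\times\gph G)$, and the relative interiors of these two sets meet. Apply \cite[Theorems~6.5 and~6.6]{r}.

(b) The affine hull of $\gph F$ projects onto $\R^n$. Hence it contains the graph of an affine map through any given point of $\gph F^\circ$, and this map is a local selection of $F^\circ$. Glue the local selections by a smooth partition of unity, using only one of them near the prescribed point. \h

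We also need the following form of the Attouch--Brezis theorem; see \cite{ab} and \cite[Theorem~6.4(d)]{nsty}.

\begin{theorem}\label{AB}
Let $\Lambda\colon Z\to Y$ be a continuous linear operator between Banach spaces, and let $\Omega\subset Y$ be nonempty, closed, and convex. If $\cone(\Lambda(Z)-\Omega)$ is a closed linear subspace, then
$\sigma_{\Lambda^{-1}(\Omega)}(z^*)=\inf\{\sigma_\Omega(y^*)\mid\Lambda^*y^*=z^*\}$
for all $z^*\in Z^*$. The infimum is attained when it is finite.
\end{theorem}

\section{Convex Semigroups: Definition and Basic Properties}

In this section we define the generator and study it under two qualification conditions. Both conditions will be removed in finite dimensions.

\begin{definition}
A {\em convex semigroup} is a family $(F_t)_{t>0}$ of convex mappings $X\tto X$ such that $F_{s+t}=F_t\circ F_s$ for all $s,t>0$. Its {\em state set} $S$ is the closure of $\bigcup_{t>0}(\dom F_t\cup\rge F_t)$, which we assume to be nonempty. The semigroup is {\em continuous} if
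\[
(x,x)\in\Li\gph F_t\quad\text{for all }x\in S.
\]
Put $A_h(x)=(F_h(x)-x)/h$ for $h>0$. If $\Lim\gph A_h$ exists, the closed convex mapping $A$ with this graph is the {\em generator} of the semigroup.
\end{definition}

The state set of a continuous semigroup equals $\{x\mid(x,x)\in\Li\gph F_t\}$, so it is convex. We set $F_0(x)=\{x\}$ for convenience, but we do not assume that $F_t$ converges to $F_0$.

A {\em path} on a set $D\subset\R$ is a map $x\colon D\to X$ with $x(s)\in F_{s-r}(x(r))$ for all $r<s$ in $D$. Convex combinations of paths on $D$ are paths. By inserting one point at a time, a path on a finite set extends to any countable superset with the same least and greatest elements.

Write $a\rs_t b$ if $d(b;F_t(z_j))\to0$ for every sequence $z_j\to a$. This implies $b\in\cl F_t(a)$. The semigroup law and convexity give, for $0<\lambda\le1$,
\begin{align}
a\rs_s m,\quad m\rs_t b\quad&\Longrightarrow\quad a\rs_{s+t}b,\label{trans}\\
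b_0\in F_t(a_0),\quad a\rs_t b\quad&\Longrightarrow\quad(1-\lambda)a_0+\lambda a\rs_t(1-\lambda)b_0+\lambda b.\label{comb}
\end{align}

For the rest of this section, $(F_t)$ is a convex semigroup with $S=\cl U$, where $U$ is open and convex. The qualification conditions are as follows.
\begin{enumerate}[label={\rm(Q\arabic*)}]
\item For each $x\in U$, we have $d(x;F_t(z))\to0$ as $(t,z)\to(0,x)$.
\item For each $x\in U$ and $\ve>0$ there is $\delta>0$ such that every path of duration at most $\delta$ with both ends in $\B(x,\delta)$ stays in $\B(x,\ve)$.
\end{enumerate}
Together they imply the following property.
\begin{enumerate}[label={\rm(W)}]
\item For each $x\in U$ and $\ve>0$ there is $\delta>0$ such that, on any countable set $D$ with $0\in D\subset[0,\delta]$, every point of $\B(x,\delta)$ is the initial point of a path in $\B(x,\ve)$.
\end{enumerate}

The first lemma provides stability in the state and continuity at most times.

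\begin{lemma}\label{lip}
Assume {\rm(Q1)}. For each $x\in U$ there are $r\in(0,1/2]$ and $\tau>0$ with the following properties.
\begin{enumerate}
\item For $b\in X$ and $0\le t\le\tau$, the function $d(b;F_t(\cdot))$ is Lipschitz on $\B(x,r)$ with constant $(1+\|b-x\|)/r$.
\item Outside a countable set of $s\in(0,\tau)$, the function $(t,z)\mapsto d(b;F_t(z))$ is continuous at $(s,x)$ for every $b\in X$.
\end{enumerate}
\end{lemma}
\pf Choose $r$ and $\tau$ such that $d(x;F_t(z))\le1$ for $z\in\B(x,2r)$ and $t\le\tau$. On this ball the convex function $d(b;F_t(\cdot))$ takes values in $[0,1+\|b-x\|]$, which gives (a).

Fix $b$ and put $\varphi(t)=d(b;F_t(x))$. Choose $x_h\in F_h(x)$ with $x_h\to x$. Since $F_t(x_h)\subset F_{t+h}(x)$, part (a) gives $\varphi(t+h)\le\varphi(t)+o(1)$ as $h\downarrow0$, uniformly in $t\le\tau$. Hence the upper and lower limits of $\varphi$ agree on each side of every point of $(0,\tau)$. A bounded function with one-sided limits everywhere has at most countably many discontinuities. Discard these for all $b$ in a countable dense set. Then (b) follows from (a), because $d(b;F_t(z))$ is $1$-Lipschitz in $b$. \h

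Next we show that a velocity observed along one sequence of time steps is available at all small steps.

\begin{lemma}\label{resolvent}
Assume {\rm(Q1)} and {\rm(Q2)}. If $x\in U$ and $(x,v)\in\Ls\gph A_h$, then $v\in\Li A_h(x)$.
\end{lemma}
\pf Take $h_j\downarrow0$ and $(x_j,v_j)\to(x,v)$ with $v_j\in A_{h_j}(x_j)$. Fix $\lambda>0$ such that $w=x+\lambda v\in U$, and fix $\ve>0$. Let $t>0$ be small, and put $N=\lfloor t/h_j\rfloor$ and $\eta=h_j/\lambda$. By (W), for large $j$ there is a path $w_0,\dots,w_N$ in $\B(w,\ve)$ with time step $h_j$ and $w_0=x_j+\lambda v_j$. Define
\[
y_0=x_j,\qquad y_{k+1}=(1-\eta)y_k+\eta w_k.
\]
Then $y_1=x_j+h_jv_j\in F_{h_j}(y_0)$, and
\[
(y_{k+1},y_{k+2})=(1-\eta)(y_k,y_{k+1})+\eta(w_k,w_{k+1}).
\]
By induction, $y_0,\dots,y_N$ is a path. Moreover,
$y_N\in(1-\eta)^Nx_j+(1-(1-\eta)^N)\B(w,\ve)$. So the point $y=x+\lambda(1-e^{-t/\lambda})v\in U$ satisfies $\limsup_j\|y_N-y\|\le\ve t/\lambda$.

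Let $r$ be given by Lemma~\ref{lip} at $x$. For small $t$ and large $j$ we have
\[
d(y;F_t(x_j))\le d(y;F_{t-Nh_j}(y_N))\le d(y;F_{t-Nh_j}(y))+\tfrac2r\|y_N-y\|.
\]
Let $j\to\infty$. Condition (Q1) at $y$ and Lemma~\ref{lip}(a) give $d(y;F_t(x))\le2\ve t/(r\lambda)$. Since $y=x+tv+O(t^2)$ and $\ve$ is arbitrary, $d(x+tv;F_t(x))=o(t)$. \h

A bounded path can be smoothed without any regularity in time.

\begin{lemma}\label{smooth}
Let $T,\ve>0$ with $\ve\in T\Q$, and let $x$ be a bounded path on $D=[0,T+\ve]\cap T\Q$. Then there is a $C^1$ arc $y\colon[0,T]\to X$ such that, for every $s$, the pair $(y(s),\dot y(s))$ lies in $\Ls\gph A_h$ and $y(s)$ lies in the closed convex hull of $x(D\cap[s,s+\ve])$.
\end{lemma}
\pf Put $h_j=T/j!$ and fix a free ultrafilter on $\mathbb N$. For $\varphi\in C[0,T+\ve]$, let $M(\varphi)$ be the weak limit of $h_j\sum_{kh_j\in D}\varphi(kh_j)x(kh_j)$ along the ultrafilter. The limit exists by reflexivity, and $M$ is a bounded linear operator.

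Choose a smooth $\rho\ge0$ with integral one and support in $(0,\ve)$. The arc $y(s)=M(\rho(\cdot-s))$ is $C^1$. The weights $h_j\rho(kh_j-s)$ are nonnegative and their sum tends to one. As closed convex sets are weakly closed, $y(s)$ lies in the stated hull.

If $h\in T\Q$ and $0\le s<s+h\le T$, then $h$ is a multiple of $h_j$ for large $j$. Hence $(y(s),y(s+h))$ is the weak limit of
\[
\sum_kh_j\rho(kh_j-s)\big(x(kh_j),x(kh_j+h)\big),
\]
and so it belongs to $\cl\gph F_h$. Letting $h\downarrow0$ proves the remaining assertion for $s<T$. The case $s=T$ follows by continuity. \h

We can now construct the generator and compare its solutions with the semigroup.

\begin{proposition}\label{gen}
Assume {\rm(Q1)} and {\rm(Q2)}.
\begin{enumerate}
\item The generator $A$ exists, $\cl(\dom A)=S$, and $A(x)=\Lim A_h(x)$ for $x\in U$. For all small $T$, the inclusion $\dot x\in A(x)$ has a $C^1$ solution $[0,T]\to U$.
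\item Every $C^1$ solution $x\colon[0,T]\to U$ satisfies $x(0)\rs_Tx(T)$.
\end{enumerate}
\end{proposition}
\pf (a) By (W) and Lemma~\ref{smooth}, every ball in $U$ contains a $C^1$ arc $y$ with $(y,\dot y)\in\Ls\gph A_h$. All the assertions now follow from Lemmas~\ref{resolvent} and~\ref{limit}.

(b) By compactness and \eqref{trans}, we may assume that $T\le\tau$ and that the arc lies in $\B(x_0,r/2)$, where $r,\tau$ are given by Lemma~\ref{lip} at some $x_0\in U$. The functions $\psi_t=d(x(T);F_t(\cdot))$, $0\le t\le T$, then have a common Lipschitz constant $\kappa$ on $\B(x_0,r)$.

Fix $\ve>0$. Take a partition $(s_i)$ of $[0,T]$, and choose $v_i^h\in A_h(x(s_i))$ with $v_i^h\to\dot x(s_i)$ as $h\downarrow0$. Let $\xi$ and $v^h$ be the piecewise affine interpolants of the values $x(s_i)$ and $v_i^h$. By convexity, $\xi(s)+hv^h(s)\in F_h(\xi(s))$ for all $s$. If the partition is fine enough, then for all small $h$ both $\dot\xi$ and $v^h$ are uniformly within $\ve/3$ of $\dot x$. For small $h$ this gives
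\[
\|\xi(s+h)-\xi(s)-hv^h(s)\|\le\ve h,\qquad0\le s\le T-h,
\]
and therefore
\[
\psi_{T-s}(\xi(s))\le\psi_{T-s-h}\big(\xi(s)+hv^h(s)\big)\le\psi_{T-s-h}(\xi(s+h))+\kappa\ve h.
\]
Take $h=T/N$ and sum over $s=0,h,\dots,T-h$. Since $\psi_0(x(T))=0$, we get $\psi_T(x(0))\le\kappa\ve T$. Thus $\psi_T$ vanishes at $x(0)$, where it is continuous. \h

Conversely, every transition of the semigroup is approximated by a classical solution.

\begin{proposition}\label{dense}
Assume {\rm(Q1)} and {\rm(Q2)}, and suppose that $\dot x\in A(x)$ has a $C^1$ solution $\bar x\colon[0,T]\to U$. Then
\begin{equation}\label{rep}
\cl\gph F_T=\cl\big\{(x(0),x(T))\mid x\in C^1([0,T];U),\ \dot x\in A(x)\big\}.
\end{equation}
\end{proposition}
\pf The inclusion $\supset$ follows from Proposition~\ref{gen}(b).

We first show that every path $x$ on $D=[0,T]\cap T\Q$ is bounded. By (Q2) and the compactness of $\bar x([0,T])$, there are $\delta>0$ and a bounded set $\Omega$ with the following property: a path of duration at most $\delta$ stays in $\Omega$ if both its ends lie in $\B(\bar x(s),\delta)$ for some $s$. Choose $h=T/N\le\delta$ such that $\|\bar x(s+h)-\bar x(s)\|\le\delta/3$ for all $s$. Since $\bar x(kh)\rs_h\bar x((k+1)h)$, there is a path $\hat x$ on the grid $\{0,h,\dots,T\}$ within $\delta/3$ of $\bar x$. Extend it to $D$. Choose $\lambda\in(0,1)$ with $\lambda\|x-\hat x\|\le\delta/3$ on the grid. Then both $\hat x$ and $(1-\lambda)\hat x+\lambda x$ stay in $\Omega$, so $x$ is bounded.

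Now take $(a_0,b_0)\in\gph F_T$ and any $\lambda\in(0,1)$. It suffices to approximate the pair
\[
(a,b)=(1-\lambda)(a_0,b_0)+\lambda(\bar x(0),\bar x(T))\in U\times U.
\]
Choose $s<T$ as in Lemma~\ref{lip}(b) at the point $a$. Take $m_0\in F_s(a_0)$ with $b_0\in F_{T-s}(m_0)$, and put $m=(1-\lambda)m_0+\lambda\bar x(s)$. By \eqref{comb}, $a\rs_sm\rs_{T-s}b$. By the choice of $s$, we have $d(m;F_{s-\ve}(z))\to0$ as $(\ve,z)\to(0,a)$. Consequently, $d(b;F_{T-\ve}(z))\to0$ as well. Using this and (Q1), for small positive $\ve\in T\Q$ we can choose
\[
a_\ve\in F_\ve(a),\qquad b_\ve\in F_{T-\ve}(a_\ve),\qquad c_\ve\in F_\ve(b_\ve)
\]
with $a_\ve\to a$, $b_\ve\to b$, and $c_\ve\to b$.

The points $a,a_\ve,b_\ve,c_\ve$ form a path on $\{0,\ve,T,T+\ve\}$. Extend it to $[0,T+\ve]\cap T\Q$. It is bounded on $[0,T]$ by the first part of the proof. By (Q2), its values on $[0,\ve]$ and on $[T,T+\ve]$ tend uniformly to $a$ and $b$, respectively. Lemma~\ref{smooth} gives $C^1$ solutions $y_\ve\colon[0,T]\to S$ whose endpoints tend to $a$ and $b$. The solutions $(1-\ve)y_\ve+\ve\bar x$ have the same limiting endpoints and stay in $U$. \h

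\section{Convex Semigroups: Generation in Finite Dimensions}

This section describes the continuous convex semigroups on $\R^n$ with no qualification condition. We begin with the class of mappings that will turn out to be the generators.

Let $A\colon\R^n\tto\R^n$ be proper, closed, and convex. Denote by $K_A$ the cone of all $k$ such that $(0,k)$ belongs to the recession cone of $\gph A$. By \cite[Theorem~8.3]{r}, this is the recession cone of every nonempty value of $A$. Put $L_A=K_A\cap(-K_A)$.

\begin{definition}
A proper closed convex mapping $A\colon\R^n\tto\R^n$ is {\em tangential} if $\rge A$ lies in the linear subspace parallel to the affine hull of $\dom A$. It is {\em saturated} if, in addition,
\[
A(x)=A(y)\quad\text{whenever }x,y\in\ri(\dom A)\text{ and }x-y\in L_A.
\]
\end{definition}

A {\em solution} of $A$ is an absolutely continuous arc with $\dot x\in A(x)$ almost everywhere. It is {\em strict} if it is piecewise $C^1$ and $(x,\dot x)\in\ri(\gph A)$ everywhere, for both one-sided derivatives. Define $e^{tA}$ by
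\[
\gph e^{tA}=\big\{(x(0),x(t))\mid x\text{ is a strict solution on }[0,t]\big\}.
\]

In the proofs of this section we translate the state variable and restrict to the affine hull of the state set, or of $\dom A$ when a tangential mapping is given. Thus we may assume that this set has a nonempty interior $U$.

\begin{lemma}\label{exp}
Let $A$ be tangential, and put $S=\cl(\dom A)$.
\begin{enumerate}
\item If $x,y\in S$ and $y-x\in K_A$, then $(x,y)\in\Li\gph e^{tA}$.
\item The family $(e^{tA})$ is a continuous convex semigroup of relatively open mappings with state set $S$.
\item If $e^{tA}$ is proper, then the endpoint pair of every solution on $[0,t]$ is a limit of endpoint pairs of strict $C^1$ solutions on $[0,t]$.
\end{enumerate}
\end{lemma}
\pf Let $f$ be a smooth selection of $A^\circ$ on $U$, as in Lemma~\ref{ri}(b).

(a) By moving $(x,y)$ toward $(x_0,x_0)$ with $x_0\in U$, we may assume that $x,y\in U$. Consider the equation $\dot z=f(z)+(y-x)/t$ on $[0,t]$ with $z(0)=x$. After rescaling time to $[0,1]$, it reads $z'=tf(z)+y-x$. Hence for small $t$ its solution exists in $U$ and $z(t)\to y$. It is a strict solution of $A$ because $y-x\in K_A$.

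(b) Strict solutions can be restricted, concatenated, and combined convexly, so we have a convex semigroup. Part (a) gives continuity and identifies the state set. If $x$ and $y$ are strict solutions on $[0,t]$, then so is $x+\theta(x-y)$ for small $\theta>0$, since the values of $(x,\dot x)$ form a compact subset of $\ri(\gph A)$. By \cite[Theorem~6.4]{r}, $e^{tA}$ is relatively open.

(c) Let $x$ be a solution, $\bar x$ a strict solution, and $y=(1-\lambda)x+\lambda\bar x$ with $\lambda>0$ small. Then $(y,\dot y)\in\ri(\gph A)$ almost everywhere and $y(t)\in U$. Continue $y$ slightly beyond $t$ by solving $\dot y=f(y)$. Let $\rho$ be a smooth probability density supported in $(0,\ve)$, and put $y_\ve(s)=\int\rho(r)y(s+r)\,dr$. In finite dimensions, the mean of an integrable function with values in a convex set belongs to that set. Hence $y_\ve$ is a strict $C^1$ solution. Finally, $y_\ve\to y$ uniformly as $\ve\downarrow0$. \h

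The next lemma shows that the qualification condition for \eqref{chain} holds automatically at small times. This allows us to pass to relative interiors.

\begin{lemma}\label{open}
Let $(F_t)$ be a continuous convex semigroup on $\R^n$ with $U=\inte S\ne\emptyset$. Then $(F_t)$ and $(F_t^{-1})$ satisfy {\rm(Q1)}. Moreover, there is a continuous convex semigroup $(\Phi_t)$ with state set $S$ and graphs in $U\times U$ such that $\Phi_t=F_t^\circ$ whenever $\Phi_t$ is proper. For small $t$, the domain and range of $\Phi_t$ are nonempty and open.
\end{lemma}
\pf Let $x\in U$ be interior to a simplex with vertices $e_0,\dots,e_n\in S$. Choose $(a_i(t),b_i(t))\in\gph F_t$ tending to $(e_i,e_i)$. For $(t,z)$ near $(0,x)$, the point $z$ is a convex combination $\sum\lambda_ia_i(t)$. Then $\sum\lambda_ib_i(t)\in F_t(z)$ lies within $\max_i\|b_i(t)-a_i(t)\|$ of $z$. This proves (Q1), and the same argument applies to the inverses.

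In particular, there is $\tau>0$ such that a fixed point of $U$ is interior to $\dom F_t$ and to $\rge F_t$ for all $t\le\tau$. By Lemma~\ref{ri}(a), $F_{s+t}^\circ=F_t^\circ\circ F_s^\circ$ for $s,t\le\tau$. Define
\[
\Phi_t=F_{t_N}^\circ\circ\dots\circ F_{t_1}^\circ,\qquad t=t_1+\dots+t_N,\quad0<t_i\le\tau.
\]
Passing to common refinements shows that this does not depend on the partition. So $(\Phi_t)$ is a semigroup. If $\Phi_t$ is proper, repeated use of Lemma~\ref{ri}(a) gives $\Phi_t=F_t^\circ$. The other assertions follow because $\Phi_t=F_t^\circ$ for $t\le\tau$. \h

Condition (Q2) can fail even in $\R^n$, for instance when $F_t(x)=\R^n$. We now show that it always holds on a quotient from which $(\Phi_t)$ can be recovered. Write $x\preceq y$ if $(x,y)$ belongs to $\Ls\gph F_t=\Ls\gph\Phi_t$, and put
\[
K=\{\lambda(y-x)\mid x\preceq y,\ \lambda\ge0\},\qquad L=K\cap(-K).
\]

\begin{lemma}\label{quot}
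In the setting of Lemma~\ref{open}, $K$ is a convex cone, and for $x,y\in U$ we have $x\preceq y$ if and only if $y-x\in K$. Let $\pi$ be the orthogonal projection onto $L^\perp$. There is a convex semigroup $(\Psi_t)$ on $L^\perp$ with state set $\cl\pi(U)$ which satisfies {\rm(Q1)} and {\rm(Q2)} on $\pi(U)$ and for which
\begin{equation}\label{lift}
\Phi_t(x)=U\cap\pi^{-1}\big(\Psi_t(\pi x)\big),\qquad x\in U,\ t>0.
\end{equation}
\end{lemma}
\pf In this proof $\rs$ refers to $(\Phi_t)$. This semigroup satisfies (Q1) by Lemma~\ref{open}.

{\em Step 1: the cone.} Let $x\in U$ and $x\preceq y$. By Lemma~\ref{lip}(a), there are $t_j\downarrow0$ such that
\begin{equation}\label{jump}
d(y;\Phi_{t_j}(z_j))\to0\quad\text{for every sequence }z_j\to x.
\end{equation}
It follows that $\preceq$ is transitive on $U$.

Suppose that $x,y\in U$ and $y-x=\lambda(y_0-x_0)$ with $x_0\preceq y_0$ and $\lambda\ge0$. Put $\theta=\lambda/N$. For large $N$, each $z$ in the segment $[x,y]$ has the form $\theta x_0+(1-\theta)w$ with $w\in U$. Continuity at $w$ and \eqref{mix} give $z\preceq z+(y-x)/N$. By transitivity, $x\preceq y$. This proves the equivalence. For $k_1,k_2\in K$ and small $\theta>0$ we now have $x\preceq x+\theta k_1\preceq x+\theta(k_1+k_2)$, so $K$ is convex.

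{\em Step 2: invariance.} We claim that
\begin{equation}\label{inv}
\Phi_t(a)\subset\Phi_t(a')\quad\text{if }a,a'\in U\text{ and }a-a'\in K.
\end{equation}
Observe first that $b\in\Phi_t(a)$ implies $a\rs_tb$. This follows from Lemma~\ref{ri}(b) for small $t$, and then from \eqref{trans} for all $t$.

Let $b\in\Phi_t(a)$. Choose $s<t$ as in Lemma~\ref{lip}(b) at $a'$, and choose $m\in\Phi_s(a)$ with $b\in\Phi_{t-s}(m)$. By \eqref{jump}, there are $t_j\downarrow0$ and $a_j\in\Phi_{t_j}(a')$ with $a_j\to a$. Hence
\[
d(m;\Phi_s(a'))=\lim_jd(m;\Phi_{s+t_j}(a'))\le\lim_jd(m;\Phi_s(a_j))=0.
\]
Since $m\rs_{t-s}b$, we get $(a',b)\in\cl\gph\Phi_t$. The same conclusion holds for $a''=a'+\theta(a'-a)$ with $\theta>0$ small. Now $(a',b)$ is a convex combination, with positive weights, of $(a'',b)$ and the relative interior point $(a,b)$. As $\Phi_t$ is relatively open, \eqref{inv} follows.

The inverse semigroup has the cone $-K$, and \eqref{inv} applies to it too. Thus, for $a,b\in U$, the relation $b\in\Phi_t(a)$ depends only on $(\pi a,\pi b)$. Let $\gph\Psi_t$ be the image of $\gph\Phi_t$ under $\pi\times\pi$. Then \eqref{lift} holds, and $(\Psi_t)$ inherits convexity, the semigroup law, and (Q1).

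{\em Step 3: condition {\rm(Q2)}.} Suppose that (Q2) fails at $\pi x$, where $x\in U$. Then there are $\ve>0$ with $\B(x,\ve)\subset U$ and three-point paths $(a_j,m_j,b_j)$ of $(\Psi_t)$, with durations tending to zero, such that $a_j,b_j\to\pi x$ and $\|m_j-\pi x\|>\ve$. By (Q1), there are paths at the same times whose three points all tend to $\pi x$. Taking convex combinations with them, we may arrange that $\|m_j-\pi x\|=\ve$. Along a subsequence, $m_j\to\pi x+\ell$ with $\ell\in L^\perp$ and $\|\ell\|=\ve$. Add $x-\pi x$ to all three points. By \eqref{lift}, for large $j$ this produces paths of $(\Phi_t)$. Hence $x\preceq x+\ell\preceq x$. So $\ell\in L$, a contradiction. \h

The first main result of this section is the generation theorem.

\begin{theorem}\label{main}
Let $(F_t)$ be a continuous convex semigroup on $\R^n$ with state set $S$.
\begin{enumerate}
\item The generator $A$ exists, $\ri S\subset\dom A\subset S$, and
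\[
A(x)=\Lim\frac{F_h(x)-x}{h}\quad\text{for all }x\in\ri S.
\]
\item We have $F_t^\circ=e^{tA}$ whenever $e^{tA}$ is proper, and in particular for all small $t$.
\item The mapping $A$ is saturated, and
$\Lim\gph F_t=\{(x,y)\in S\times S\mid y-x\in K_A\}$.
\end{enumerate}
\end{theorem}
\pf We use the notation of Lemmas~\ref{open} and~\ref{quot}.

(a) By Proposition~\ref{gen}, $(\Psi_t)$ has a generator $B$. Its domain is convex and dense in $\cl\pi(U)$, so it contains $\pi(U)$. For small $h$, the graphs of $F_h$ and $\Phi_h$ have the same closure. Hence \eqref{lift} and Proposition~\ref{gen}(a) give, for $x\in U$,
\[
(x,v)\in\Ls\gph A_h\ \Longrightarrow\ \pi v\in B(\pi x)\ \Longrightarrow\ v\in\Li A_h(x).
\]
For the second implication, take $w_h\to\pi v$ with $\pi x+hw_h\in\Psi_h(\pi x)$; then $x+h(v+w_h-\pi v)\in\Phi_h(x)$ for small $h$. Lemma~\ref{limit} now yields (a), together with
\begin{equation}\label{AB2}
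A(x)=\pi^{-1}\big(B(\pi x)\big),\qquad x\in U.
\end{equation}
Since we have restricted to the affine hull of $S$, the generator is tangential.

(b) Let $t$ be so small that $e^{tA}$ is proper and Proposition~\ref{dense} applies to $\Psi_t$. If $x$ is a strict solution of $A$ on $[0,t]$, then $\pi x$ is a piecewise $C^1$ solution of $B$ in $\pi(U)$. By Proposition~\ref{gen}(b), \eqref{trans}, and \eqref{lift}, we get $(x(0),x(t))\in\cl\gph\Phi_t$.

Conversely, let $(a,b)\in\gph\Phi_t$. Proposition~\ref{dense} gives a $C^1$ solution $y$ of $B$ in $\pi(U)$ with endpoints arbitrarily close to $\pi a$ and $\pi b$. The sets $\{\ell\in L\mid y(s)+\ell\in U\}$ are nonempty and convex, and each of their elements remains admissible for nearby $s$. A partition of unity therefore gives a smooth $\ell\colon[0,t]\to L$ such that $y+\ell$ stays in $U$, $\ell(0)=a-\pi a$, and $\ell(t)=b-\pi b$. By \eqref{AB2}, $y+\ell$ is a solution of $A$. Lemma~\ref{exp}(c) shows that $(a,b)\in\cl\gph e^{tA}$.

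Two relatively open convex sets with the same closure coincide. Thus $\Phi_t=e^{tA}$ for small $t$, and then for all $t$ by the semigroup law. Now apply Lemma~\ref{open}.

(c) Part (b) and Lemma~\ref{exp}(a) give $K_A\subset K$. For the reverse inclusion, fix $x\in U$ and $v\in A(x)$, and let $k\in K$ be so small that $x+k\in U$. By \eqref{jump} and (a), there are $t_j\downarrow0$, $k_j\to k$, and $v_j\to v$ such that $x+k_j$ and $x+t_jv_j$ belong to $F_{t_j}(x)$. For $\lambda>0$ and large $j$, convexity gives
\[
(1-\lambda t_j)v_j+\lambda k_j\in A_{t_j}(x).
\]
Hence $v+\lambda k\in A(x)$ for all $\lambda>0$, so $k\in K_A$. Therefore $K=K_A$ and $L=L_A$, and \eqref{AB2} shows that $A$ is saturated. The formula for the limit follows from the definition of $K$ and Lemma~\ref{exp}(a). \h

The second main result says that saturation is the only restriction on a generator.

\begin{theorem}\label{converse}
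Every saturated mapping $A$ is the generator of $(e^{tA})$.
\end{theorem}
\pf By Lemma~\ref{exp}(b) and Theorem~\ref{main}, the semigroup has a generator $A'$. By Lemma~\ref{ri}(b), each point of $\ri(\gph A)$ is the initial position and velocity of a strict solution. Hence $\gph A\subset\gph A'$.

For the reverse inclusion it suffices to consider $x\in U$ and $v\in A'(x)$, as such pairs are dense in $\gph A'$. By Theorem~\ref{main}(a), there are strict solutions $x_h$ of $A$ on $[0,h]$ with $x_h(0)=x$ and $v_h=(x_h(h)-x)/h\to v$. Let $\pi$ be the orthogonal projection onto $L_A^\perp$, and fix $\delta>0$ with $\B(x,\delta)\subset U$. Saturation gives
\begin{equation}\label{sat}
y\in U,\quad\|\pi(y-x)\|\le\delta,\quad w\in A(y)\quad\Longrightarrow\quad w,\ \pi w\in A\big(x+\pi(y-x)\big).
\end{equation}
The closed convex cone $K_A\cap L_A^\perp$ contains no line, so there is $p\in L_A^\perp$ with $\la p,k\ra\ge2\|k\|$ on it. We claim that, for some constant $c$,
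\[
\|\pi w\|\le c+\la p,w\ra\quad\text{for all pairs }(y,w)\text{ as in }\eqref{sat}.
\]
Otherwise there are such pairs with $\|\pi w_j\|>j+\la p,\pi w_j\ra$. Then $\|\pi w_j\|\to\infty$. By \eqref{sat}, a cluster point $k$ of $\pi w_j/\|\pi w_j\|$ is a unit vector in $K_A\cap L_A^\perp$. It satisfies $\la p,k\ra\le1$, which is impossible.

For a strict solution $z$ on $[0,h]$ starting at $x$, put $m(z)=\max_s\|\pi(z(s)-x)\|$. Integrating the last estimate shows that
\begin{equation}\label{apriori}
m(z)\le\delta\quad\Longrightarrow\quad m(z)\le ch+\|p\|\,\|z(h)-x\|.
\end{equation}
Fix one strict solution $\bar x$ starting at $x$. If $m(x_h)>\delta$ for arbitrarily small $h$, then some convex combination $z$ of $x_h$ and $\bar x|_{[0,h]}$ has $m(z)=\delta$ and $\|z(h)-x\|=O(h)$. This contradicts \eqref{apriori}. Thus \eqref{apriori} applies to $x_h$ and gives $m(x_h)=O(h)$.

The mean $y_h$ of $x_h$ over $[0,h]$ lies in $U$, and $v_h\in A(y_h)$ by convexity. By \eqref{sat}, $v_h\in A(x+\pi(y_h-x))$. Letting $h\downarrow0$ gives $v\in A(x)$. \h

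Combining the two theorems, we obtain the following classification.

\begin{corollary}\label{bij}
In $\R^n$ the following assertions hold.
\begin{enumerate}
\item The correspondence $A\mapsto(e^{tA})$ is a bijection from the saturated mappings onto the continuous convex semigroups of relatively open mappings.
\item A continuous convex semigroup of closed mappings is determined by its generator.
\item A convex semigroup is continuous if and only if there is an autonomous differential inclusion such that, for all small $t$, the endpoint pairs of its solutions on $[0,t]$ have the same closure as $\gph F_t$.
\end{enumerate}
\end{corollary}
\pf A semigroup is determined by its members at small times. Hence (a), (b), and the ``only if'' part of (c) follow from Theorems~\ref{main} and~\ref{converse} and Lemma~\ref{exp}. For the ``if'' part, every endpoint $x$ of a solution satisfies $(x,x)\in\Li\gph F_t$. These endpoints are dense in $S$, because $\dom F_t$ and $\rge F_t$ increase as $t$ decreases. \h

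The examples below explain the hypotheses.

\begin{example}{\rm
(a) The mapping $A(x_1,x_2)=\{x_2\}\times\R$ is not saturated. Here $e^{tA}(x)=\R^2$, so the semigroup does not determine $A$. The mapping $A(x_1,x_2)=\{x_2\}\times[0,\infty)$ is saturated, and its semigroup allows upward jumps of $x_2$.

(b) Let $F_t$ be the rotation of the plane by the angle $t$, restricted to the points whose orbit stays in the closed upper half-plane during $[0,t]$. For $t\ge\pi$ the graph of $e^{tA}$ is empty, while $0\in F_t(0)$. So properness is needed in Theorem~\ref{main}(b).

(c) The mappings $F_t(a,\alpha)=\{(b,\beta)\mid\beta-\alpha\ge|a|+|b|\}$ on $\R^2$ form a convex semigroup of closed mappings that is not continuous.}
\end{example}

\section{Convex Semigroups: Generation in Infinite Dimensions}

The reduction in Lemma~\ref{quot} uses the compactness of spheres. In infinite dimensions we retain the qualification conditions, and we show that (Q2) cannot be omitted.

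\begin{theorem}\label{refl}
Let $(F_t)$ be a convex semigroup on a separable reflexive Banach space, with state set $\cl U$ for an open convex set $U$. Assume {\rm(Q1)} and {\rm(Q2)}. Then the generator exists, its domain is dense in $\cl U$, and \eqref{rep} holds for all small $T$. Two such semigroups of closed mappings coincide if they have the same generator.
\end{theorem}
\pf The first assertions follow from Propositions~\ref{gen} and~\ref{dense}. The generator determines $U=\inte\cl(\dom A)$. By \eqref{rep}, it then determines the closed mappings $F_T$ for small $T$, and hence for all $T$. \h

\begin{theorem}\label{counter}
On a separable Hilbert space $X$ there is a continuous convex semigroup of closed mappings which satisfies {\rm(Q1)} with $U=X$, has $\Ls\gph A_h=\emptyset$, and has no continuous path on any interval of positive length.
\end{theorem}
\pf For $k\ge1$, let $G_t^k\subset\R^2\times\R^2$ be the set of endpoint pairs of the solutions on $[0,t]$ of
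\[
|\dot\xi|\le k,\qquad\dot\eta=\xi-1.
\]
This set is convex, and it is closed by the Arzel\`a--Ascoli theorem. On $X=\ell^2(\mathbb N;\R^2)$ define closed convex mappings by
\[
F_t(a)=\{b\in X\mid(a_k,b_k)\in G_t^k\text{ for all }k\}.
\]
Clearly $F_t\circ F_s\subset F_{s+t}$. Cubic interpolation of $\eta$ shows that, for fixed $s,t$ and all large $k$, any two points of the unit disc can be joined in time $s$ and also in time $t$. Given $b\in F_{s+t}(a)$, we can therefore choose intermediate points $m_k$ with $m_k=0$ for all large $k$. Then $m\in X$, which proves the semigroup law.

Write $a_k=(\xi_k,\eta_k)$ and $M=1+\|a\|$. If $k\ge4M/t$, the choice
\[
\xi(s)=\xi_k-\frac4t(\xi_k-1)\min\{s,t-s\}
\]
returns $a_k$ to itself at time $t$. For each remaining $k$, keeping $\xi$ constant moves $a_k$ by at most $Mt$. Hence $d(a;F_t(a))\le2M^{3/2}\sqrt t$. This gives continuity and (Q1).

If $b\in F_h(a)$ and $b_k=(\xi_k',\eta_k')$, then
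\begin{equation}\label{coord}
|\eta_k'-\eta_k-h(\xi_k-1)|\le kh^2.
\end{equation}
So if $(a,v)\in\Ls\gph A_h$, the second component of $v_k$ equals $\xi_k-1$. This tends to $-1$, contradicting $v\in X$. Similarly, \eqref{coord} shows that a continuous path on $[0,t]$ satisfies $\eta_k(t)-\eta_k(0)=\int_0^t\xi_k(s)\,ds-t$. Letting $k\to\infty$ gives $t=0$. \h

\section{Derivation of Conjugate Formulas and Hamiltonians}

In this section we return to $\R^n$ and derive two consequences of the generation theorem. The first is the continuous form of \eqref{chain}, in which the intermediate vector becomes a dual arc. Dual arcs of bounded variation for a given problem of Lagrange go back to Rockafellar \cite{r76}.

Given $u\in\R^n$ and an $\R^n$-valued Borel measure $\mu$ on $[0,t]$, put $p(s)=-u+\mu([0,s])$. Write the Lebesgue decomposition of $\mu$ as $\dot p\,ds+\mu^{\rm s}$.

\begin{theorem}\label{conj}
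Let $(F_t)$ be a continuous convex semigroup on $\R^n$ with state set $S$ and generator $A$. If $e^{tA}$ is proper, then for all $u,w\in\R^n$ we have
\[
F_t^*(u,w)=\min_{\mu([0,t])=u+w}\left\{\int_0^tA^*(\dot p(s),p(s))\,ds+\int_{[0,t]}\sigma_S\Big(\frac{d\mu^{\rm s}}{d|\mu^{\rm s}|}\Big)\,d|\mu^{\rm s}|\right\}.
\]
\end{theorem}
\pf Let $Z=C^1([0,t];\R^n)$, $Y=C([0,t];\R^{2n})$, and $\Lambda x=(x,\dot x)$. Let $\Omega\subset Y$ consist of the functions with values in $\gph A$, and put $z^*(x)=\la u,x(0)\ra+\la w,x(t)\ra$. By Theorem~\ref{main}(b) and Lemma~\ref{exp}(c), there is a strict solution $\bar x\in Z$, and $F_t^*(u,w)=\sigma_{\Lambda^{-1}(\Omega)}(z^*)$.

We check the hypothesis of Theorem~\ref{AB}. Let $E$ and $M\subset E\times E$ be the subspaces parallel to the affine hulls of $S$ and $\gph A$. There is a linear map $Q\colon E\to E$ whose graph lies in $M$. Given $g=(g_1,g_2)\in C([0,t];E\times E)$, solve $\dot z-g_2=Q(z-g_1)$ in $E$. Then $m=\Lambda z-g$ has values in $M$, and for small $\ve>0$,
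\[
\ve g=\Lambda(\bar x+\ve z)-(\Lambda\bar x+\ve m)\in\Lambda(Z)-\Omega.
\]
It follows that $\cone(\Lambda(Z)-\Omega)=\Lambda(Z)+C([0,t];E\times E)$. This subspace consists of the pairs whose $E^\perp$-components lie in the graph of differentiation, so it is closed.

A pair of measures $(\mu,\nu)\in Y^*$ satisfies $\Lambda^*(\mu,\nu)=z^*$ if and only if $\mu([0,t])=u+w$ and $\nu=p\,ds$. Indeed, constant arcs give the first condition. Under that condition, Fubini's theorem gives $z^*(x)=\int\la x,d\mu\ra+\int\la p,\dot x\ra\,ds$, and $\dot x$ is an arbitrary continuous function.

Finally, for $\zeta\in Y^*$ we have
\[
\sigma_\Omega(\zeta)=\int A^*\big(d\zeta/d|\zeta|\big)\,d|\zeta|.
\]
The inequality $\le$ is clear. For the reverse inequality, monotone convergence along a dense sequence in $\gph A$ shows that the integral is the supremum of $\int\la g,d\zeta\ra$ over simple functions $g$ with values in $\gph A$. Each such $g$ is a bounded $|\zeta|$-almost everywhere limit of continuous functions. Composing these with the metric projection onto $\gph A$ places them in $\Omega$.

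Apply this formula to $\zeta=(\mu,p\,ds)$. Since $A^*$ is positively homogeneous and $A^*(\cdot,0)=\sigma_S$, Theorem~\ref{AB} completes the proof. \h

A {\em semigroup of convex bifunctions} is a family of convex functions $V_t\colon\R^n\times\R^n\to[-\infty,\infty]$, $t>0$, such that
\[
V_{s+t}(a,b)=\inf_m\big\{V_s(a,m)+V_t(m,b)\big\},
\]
with the convention $\infty-\infty=\infty$. The identity for this product is $\delta_\Delta$, where $\Delta$ is the diagonal. In the next theorem, the passage from a Lagrangian to a semigroup is the construction of \cite{r75}, and we prove what we need of it for completeness. The new implication is (a)$\Rightarrow$(b).

\begin{theorem}\label{ham}
For a family $(V_t)_{t>0}$ of functions on $\R^n\times\R^n$, the following are equivalent.
\begin{enumerate}
\item The family is a semigroup of convex bifunctions, $V_t$ is lower semicontinuous for all small $t$, and $\Lim\epi V_t=\epi\delta_\Delta$.
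\item There is a function $H\colon\R^n\times\R^n\to\R$, concave in its first variable and convex in its second, such that for all $t,a,b$,
\begin{equation}\label{value}
V_t(a,b)=\inf\Big\{\int_0^t\mathcal L(x,\dot x)\,ds\ \Big|\ x(0)=a,\ x(t)=b\Big\}.
\end{equation}
Here $\mathcal L(x,v)=\sup_p\{\la p,v\ra-H(x,p)\}$, and the arcs are absolutely continuous.
\end{enumerate}
The function $H$ is uniquely determined by the semigroup.
\end{theorem}
\pf {\em Step 1: the semigroup of a Hamiltonian.} Let $H$ be finite and concave-convex. Then $\mathcal L$ is convex and lower semicontinuous. By \cite[Corollary~13.3.1]{r}, a proper closed convex function has a finite conjugate exactly when the recession cone of its epigraph is $\{0\}\times[0,\infty)$. Hence
\[
A_H(x,\alpha)=\epi\mathcal L(x,\cdot)
\]
defines a closed convex mapping with domain $\R^{n+1}$ and $K_{A_H}=\{0\}\times[0,\infty)$. In particular, $A_H$ is saturated.

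Denote the integral in \eqref{value} by $I_t(x)$ and the infimum by $W_t(a,b)$. Splitting and joining arcs shows that $(W_t)$ is a semigroup of convex bifunctions. We claim that $W_t$ is lower semicontinuous for small $t$. The function $H$ is continuous by \cite[Theorem~35.1]{r}. So for $R,M\ge0$ there is a constant $c(R,M)$ such that
\begin{equation}\label{coer}
\mathcal L(x,v)\ge M\|v\|-c(R,M)\quad\text{whenever }\|x\|\le R.
\end{equation}
Let $\bar x$ be the first component of a strict solution of $A_H$ starting at the origin. Take $t$ so small that $\|\bar x\|\le1/2$ on $[0,t]$ and $I_t(\bar x)+t\,c(1,1)\le1/2$.

Let $x_j$ be arcs on $[0,t]$ with convergent endpoints and with $I_t(x_j)$ bounded above. Suppose that $\|x_j\|_\infty\to\infty$ along a subsequence. Then there are $\lambda_j\to0$ in $(0,1)$ for which $y_j=(1-\lambda_j)\bar x+\lambda_jx_j$ has supremum norm one. By \eqref{coer} and convexity,
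\[
1\le\|y_j(0)\|+\int_0^t\|\dot y_j\|\,ds\le\|y_j(0)\|+I_t(y_j)+t\,c(1,1)\le\tfrac12+o(1),
\]
a contradiction. Thus the arcs $x_j$ are uniformly bounded, and \eqref{coer} makes their derivatives uniformly integrable. Along a subsequence, the derivatives converge weakly in $L^1$ and the arcs converge uniformly to an arc $x$. Mazur's and Fatou's lemmas give $I_t(x)\le\liminf I_t(x_j)$ along this subsequence. This proves the claim.

A solution of $A_H$ from $(a,\alpha)$ to $(b,\beta)$ in time $t$ exists if $\beta-\alpha>W_t(a,b)$, and only if $\beta-\alpha\ge W_t(a,b)$. By Lemma~\ref{exp}(c), for small $t$ we therefore have
\begin{equation}\label{epi}
\cl\gph e^{tA_H}=\big\{((a,\alpha),(b,\beta))\mid\beta-\alpha\ge W_t(a,b)\big\}.
\end{equation}
By Theorem~\ref{converse}, the generator of $(e^{tA_H})$ is $A_H$. Theorem~\ref{main}(c) and \eqref{epi} now give $\Lim\epi W_t=\epi\delta_\Delta$, so (b) implies (a). Also, \eqref{epi} shows that $(W_t)$ determines the generator $A_H$, and hence $H$.

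{\em Step 2: the Hamiltonian of a semigroup.} Assume (a), and define
\[
F_t(a,\alpha)=\{(b,\beta)\mid\beta-\alpha>V_t(a,b)\}.
\]
Because the inequality is strict, $(F_t)$ is a convex semigroup on $\R^{n+1}$, whether or not the infima in the product are attained. Its graphs converge to the set defined by $a=b$ and $\beta\ge\alpha$. So it is continuous with state set $\R^{n+1}$.

By Theorem~\ref{main}, it has a generator $A$ with $\dom A=\R^{n+1}$ and $K_A=\{0\}\times[0,\infty)$. The values $A(x,\alpha)$ do not depend on $\alpha$. Hence $A(x,\alpha)=\epi\mathcal L(x,\cdot)$ for a lower semicontinuous convex function $\mathcal L$, where each $\mathcal L(x,\cdot)$ is proper and has a finite conjugate $H(x,\cdot)$. Since $-H(x,p)=\inf_v\{\mathcal L(x,v)-\la p,v\ra\}$, the function $H$ is concave in $x$. Thus $A=A_H$. Theorem~\ref{main}(b), formula \eqref{epi}, and the lower semicontinuity of $V_t$ give $V_t=W_t$ for small $t$. The semigroup law extends this equality to all $t$. \h

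\section{Concluding Remarks}

In finite dimensions, convexity of the graphs and continuity at time zero force a semigroup to come from a differential inclusion. The saturated mappings are the generators, and the relative interior condition of the chain rule holds automatically at small times. The conjugate of the semigroup is obtained by integrating the conjugate of its generator along dual arcs.

The infinite-dimensional theory is less complete. Condition (Q2) cannot be dropped from Theorem~\ref{refl}, but it is not necessary for generation. We do not know whether reflexivity is needed there, and we have not characterized the generators in that setting.

\end{document}
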